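# A SHORT PROOF OF THE CONVERGENCE RATES OF PARAMETER ESTIMATION FOR OVER-FITTED GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Ho and Nguyen's minimax lower bound and maximum likelihood rate for over-fitted mean-covariance Gaussian mixtures. The upper bound comes from one weighted moment inequality, which is proved by rescaling and counting sign changes. The same argument covers every dimension and every number of extra components. It allows the range of the means to grow and needs no lower bound on the fitted weights. Neither computer algebra nor empirical process theory is used.

*MSC2020 subject classifications.* Primary 62F12; secondary 62C20, 62H30.

*Key words and phrases.* Gaussian mixtures, weak identifiability, Wasserstein distances, maximum likelihood estimation, sign changes.

## 1. Introduction

When a Gaussian mixture is fitted with too many components, a spread in the means can be masked by a decrease in the covariances. The parameters then converge far more slowly than the density. Chen and Chen [2] found a rate of $n^{-1/8}$ in a problem with one extra component. Ho and Nguyen [5] treated any number of extra components and expressed the rate through the solvability of a polynomial system.

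The proof in [5] has several separate parts. An inverse inequality between densities and mixing measures is proved for weights bounded away from zero, and is written out in dimension one. A further argument, in the supplement, allows vanishing weights when there are one or two extra components. The orders of the polynomial system in those two cases are found with Groebner bases. Finally, the density rate is obtained from an entropy integral and a theorem on empirical processes.

Two recent papers are closest to this one. Zhang and Zhang [16] determined the order of the polynomial system in all cases, using Gauss–Hermite quadrature and the sign-change bound of Kalai, Moitra and Valiant [6, 9]. They quote the likelihood rate from [5], and ask whether its lower bound on the weights can be removed. Nguyen, Le, Rinaldo and Ho [10] use Gaussian moment comparisons and sign changes to develop inverse inequalities that track the separation of the true components. Their results allow arbitrarily small fitted weights, are stated for bounded parameter sets, and are applied to moment estimators. See also [17] for worst-case Wasserstein risks.

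Our aim is a short and complete route to the theorem of [5]. The main device is to rescale a cluster of fitted atoms so that the atom with the largest *weighted* displacement has weight one and displacement one. Other atoms may then escape to infinity. Discarding them can spoil the highest moment, but it also removes at least two possible sign changes, so that moment is no longer needed. As a result, vanishing weights require no separate proof.

### 1.1. Main result for Gaussian mixtures

Fix integers $d\ge1$ and $k>k_0\ge1$, and put $m=k-k_0+1$. For $z=(\theta,\Sigma)$, let $f(x|z)$ be the $N(\theta,\Sigma)$ density on $\mathbb R^d$. For $G=\sum_jp_j\delta_{z_j}$, let $p_G=\sum_jp_jf(\cdot|z_j)$.

Write $\mathcal O_k$ and $\mathcal E_k$ for the probability measures on $\Theta\times\Omega$ with at most $k$ atoms and exactly $k$ atoms, respectively. The class $\mathcal O_{k,c_0}$ consists of the members of $\mathcal O_k$ whose atoms all have mass at least $c_0$. The Wasserstein distance $W_s$ is taken with respect to $\|\theta-\theta'\|+\|\Sigma-\Sigma'\|$, with Euclidean and Frobenius norms. Estimates are based on $n\ge2$ independent observations $X_1,\dots,X_n$.

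Following [5], let $\overline r$ be the least $r$ for which the system

$$
\sum_{j=1}^{m}\ \sum_{n_1+2n_2=\alpha}\frac{c_j^2a_j^{n_1}b_j^{n_2}}{n_1!\,n_2!}=0,\qquad \alpha=1,\dots,r, \tag{1}
$$

has no real solution with all $c_j\neq0$ and some $a_j\ne0$. Here $n_1,n_2$ are nonnegative integers.

**Theorem 1.1** (Gaussian mixtures). *Fix $L,\gamma>0$ and $0<\underline\lambda<\overline\lambda$. Let $\overline\Omega$ be the set of symmetric matrices with spectrum in $[\underline\lambda,\overline\lambda]$. Take $\Omega\subset\overline\Omega$ and $\Theta=[-a_n,a_n]^d$ with $a_n\le L(\log n)^\gamma$.*

(a) *(Minimax lower bound.) If $\Omega=\overline\Omega$ and $\inf_na_n>0$, there is $c_1>0$ such that, for all $n$ and all $0<r\le2\overline r$,*

$$
\inf_{\widehat G_n\in\mathcal O_k}\ \sup_{G\in\mathcal O_k\setminus\mathcal O_{k_0}}E_{p_G}W_1(\widehat G_n,G)\ge c_1n^{-1/r}.
$$

(b) *(Maximum likelihood estimation.) Let $c_0\in[0,1)$ and $G_0\in\mathcal E_{k_0}\cap\mathcal O_{k,c_0}$. If $\widehat G_n$ maximizes the likelihood over $\mathcal O_{k,c_0}$, then under $p_{G_0}$,*

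$$
\mathbb P\Big(W_{\overline r}(\widehat G_n,G_0)>C(\log n/n)^{1/(2\overline r)}\Big)\le C/n,
$$

*where $C$ depends only on $d,k,L,\gamma,\underline\lambda,\overline\lambda$ and $G_0$.*

This is Theorem 1.1 of [5], with its conventions made explicit (see Section 2.2) and with two additions. Part (a) includes the endpoint $r=2\overline r$, which also appears in the local lower bound of [16]. Part (b) allows $c_0=0$ for every $k$, whereas [5] allows it for $k-k_0\le2$. Apart from elementary analysis and probability, the only result we quote is the existence of Gauss–Hermite quadrature.

*Paper organization.* Section 2 states the inequalities we need and deduces Theorem 1.1. Section 3 proves them.

*Notation.* The symbol $\partial^\alpha$ denotes differentiation in $\theta$, with multi-index $\alpha$. We write $\lesssim$ for inequality up to a constant factor. In arguments about sequences, the index is suppressed and the constants do not depend on it. The Hellinger distance is given by $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz, for any function $\psi\ge0$,

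$$
\int\psi\,|p-q|\le2h(p,q)\Big(\int\psi^2(p+q)\Big)^{1/2}. \tag{2}
$$

## 2. Proof of the main result

A *displacement* is a pair $\zeta=(a,B)$ with $a\in\mathbb R^d$ and $B$ symmetric. Define its size $\rho(\zeta)$ and polynomials $H_\alpha(\zeta)$ by

$$
\rho(\zeta)=\|a\|+\|B\|^{1/2},\qquad \exp\big(a^\top t+\tfrac12t^\top Bt\big)=\sum_\alpha H_\alpha(\zeta)t^\alpha .
$$

This relative scaling of means and covariances is the one used in [5, 8, 10]. For $\tau>0$, the dilation $(a,B)\mapsto(\tau a,\tau^2B)$ multiplies $\rho$ by $\tau$ and $H_\alpha$ by $\tau^{|\alpha|}$. In particular, $|H_\alpha(\zeta)|\lesssim\rho(\zeta)^{|\alpha|}$.

We use two standard properties of the Gaussian kernel. Their proofs are included in Section 3.

**Lemma 2.1.** (a) *Fix a parameter $z$ and an integer $N\ge0$, and define $R_N$ by*

$$
f(x|z+\zeta)=\sum_{|\alpha|\le N}H_\alpha(\zeta)\,\partial^\alpha f(x|z)+R_N(x;\zeta).
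$$

*For all sufficiently small $\zeta$ and all $x$, we have $|R_N(x;\zeta)|\lesssim\rho(\zeta)^{N+1}f(x|z)^{3/4}$.*

(b) *The functions $\partial^\alpha f(\cdot|z)$, indexed by the pairs $(\alpha,z)$, are linearly independent.*

### 2.1. A moment inequality and the order $\overline r$

The following inequality is the core of the proof. Its constant does not depend on the weights.

**Proposition 2.1.** *Let $p_1,\dots,p_m\ge0$, and let $\rho(\zeta_j)\le1$ for every $j$. Then*

$$
\sum_{j=1}^mp_j\,\rho(\zeta_j)^{2m}\le C_{m,d}\max_{1\le|\alpha|\le2m}\Big|\sum_{j=1}^mp_jH_\alpha(\zeta_j)\Big| .
$$

In dimension one, the equations in (1) read $\sum_jc_j^2H_\alpha(a_j,2b_j)=0$. After a dilation, Proposition 2.1 shows that a solution with $r=2m$ and all $c_j\ne0$ has all $a_j=0$.

In the other direction, Gauss–Hermite quadrature [12, Section 3.4] supplies distinct real nodes $\xi_1,\dots,\xi_m$ and weights $w_j>0$ such that $\sum_jw_j\delta_{\xi_j}$ and $N(0,1)$ have the same moments of orders $0,\dots,2m-1$. Equivalently,

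$$
\sum_{j=1}^mw_j\exp(\xi_jt-t^2/2)=1+O(t^{2m})\qquad(t\to0). \tag{3}
$$

Thus $(c_j,a_j,b_j)=(\sqrt{w_j},\xi_j,-1/2)$ is a nontrivial solution of (1) for $r=2m-1$. We recover the formula of [16]:

$$
\overline r=2m .
$$

### 2.2. Remarks on the conditions in Theorem 1.1

A lower bound requires room to vary the parameters. The conditions in part (a) make this explicit; the construction in [5] likewise perturbs both a mean and a covariance. The risk is at most the diameter of $\Theta\times\Omega$, so a constant $c_1$ valid for every $n$ must depend on the model. For each $r<2\overline r$, however, the endpoint bound gives the universal constant $c_1=1$ for all large $n$.

We regard $k$ as fixed. It is not listed among the arguments of $C$ in [5], and it can be omitted under the hypotheses there, namely $k\le k_0+2$ or $c_0>0$. The first case is immediate. In the second, put $k'=\lfloor1/c_0\rfloor+1$ and $r'=2(k'-k_0+1)$. For $k\ge k'$ we have $\mathcal O_{k,c_0}=\mathcal O_{k',c_0}$. The bound for $k'$ keeps all fitted atoms within a fixed distance $\Delta$ of all true atoms, and then $W_{\overline r}^{\overline r}\le\Delta^{\overline r-r'}W_{r'}^{r'}$ gives the bound for $k$.

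### 2.3. An identifiability bound

**Proposition 2.2.** *Fix $G_0$ with exactly $k_0$ atoms in $\mathbb R^d\times\overline\Omega$. Let $A\ge1$, and let $G$ have at most $k$ atoms, all in $\{\|\theta\|\le A\}\times\overline\Omega$. Then, with $h=h(p_G,p_{G_0})$,*

$$
W_{\overline r}^{\overline r}(G,G_0)\le C\big(h+A^{\overline r}h^2\big),
$$

*where $C$ depends only on $G_0$, $k$ and $\overline\Omega$.*

The radius $A$ multiplies only $h^2$. This is why the growth of $\Theta$ does not affect the rate.

### 2.4. Proof of Theorem 1.1

(a) We use Le Cam's two-point method [15] with the quadrature construction of [3, 14, 16]. Choose $G_0\in\mathcal E_{k_0}$ with all means zero, and with an atom $z=(0,\Sigma)$ such that $\Sigma$ is interior to $\Omega$. Let $p$ be the mass of this atom and $e$ the first coordinate vector. Set

$$
G_\varepsilon=G_0-p\,\delta_z+p\sum_{j=1}^mw_j\,\delta_{(\varepsilon\xi_je,\ \Sigma-\varepsilon^2ee^\top)} .
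$$

For small $\varepsilon>0$, this measure lies in $\mathcal E_k\subset\mathcal O_k\setminus\mathcal O_{k_0}$. Integrating the 1-Lipschitz function $\|\theta\|$ gives

$$
W_1(G_\varepsilon,G_{2\varepsilon})\ge\varepsilon p\sum_jw_j|\xi_j|\gtrsim\varepsilon .
$$

Apply Lemma 2.1(a) with $N=\overline r-1$. By (3), the terms with $1\le|\alpha|\le N$ cancel, so $|p_{G_\varepsilon}-p_{G_0}|\lesssim\varepsilon^{\overline r}f(\cdot|z)^{3/4}$. Since $p_{G_0}\ge pf(\cdot|z)$,

$$
h^2(p_{G_\varepsilon},p_{G_0})\le\int\frac{(p_{G_\varepsilon}-p_{G_0})^2}{p_{G_0}}\lesssim\varepsilon^{2\overline r}\int f(\cdot|z)^{1/2}\lesssim\varepsilon^{2\overline r}.
$$

Let $q_1,q_2$ be the joint densities of the sample under $G_\varepsilon,G_{2\varepsilon}$. Then $h^2(q_1,q_2)\le nh^2(p_{G_\varepsilon},p_{G_{2\varepsilon}})\lesssim n\varepsilon^{2\overline r}$. Take $\varepsilon=\kappa n^{-1/(2\overline r)}$ with a small constant $\kappa>0$, so that (2) gives $\int\min(q_1,q_2)\ge1/2$. By the triangle inequality, every estimate satisfies

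$$
E_{q_1}W_1(\widehat G_n,G_\varepsilon)+E_{q_2}W_1(\widehat G_n,G_{2\varepsilon})
\ge W_1(G_\varepsilon,G_{2\varepsilon})\int\min(q_1,q_2)\gtrsim n^{-1/(2\overline r)} .
$$

This proves (a).

(b) The density rate follows from a standard likelihood ratio argument (cf. [13]), for which a single grid suffices here. Parametrize mixtures by $k$ weights summing to one and $k$ points of $\Theta\times\overline\Omega$. This parameter set is convex, has fixed dimension and has diameter $O(n)$. It can therefore be cut into at most $n^K$ cells of diameter at most $n^{-2}$, with $K$ constant.

Fix a cell and a member $G$ of it, and let $u(x)$ be the supremum of the mixture densities over the cell. For $\Sigma\in\overline\Omega$, the kernel $f(x|\theta,\Sigma)$ and its first parameter derivatives are bounded by $C'e^{-c\|x-\theta\|^2}$, with fixed $C',c>0$. The mean value theorem gives $\int(u-p_G)\lesssim n^{-2}$. Using $\sqrt u\le\sqrt{p_G}+\sqrt{u-p_G}$ and Cauchy–Schwarz, we get

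$$
\int\sqrt{u\,p_{G_0}}\le1-h^2(p_G,p_{G_0})+O(1/n).
$$

If $\widehat G_n$ has a parametrization in this cell, then $\prod_i\sqrt{u(X_i)/p_{G_0}(X_i)}\ge1$, because its likelihood is at least that of $G_0$. By Markov's inequality, this has probability at most

$$
\Big(\int\sqrt{u\,p_{G_0}}\Big)^n\lesssim\exp\{-nh^2(p_G,p_{G_0})\}.
$$

Put $\delta_n^2=(K+1)\log n/n$, and sum over the cells that contain some $G$ with $h(p_G,p_{G_0})>\delta_n$. We obtain

$$
\mathbb P\big(h(p_{\widehat G_n},p_{G_0})>\delta_n\big)\lesssim1/n .
$$

Outside this event, Proposition 2.2 with $A=1+\sqrt d\,L(\log n)^\gamma$ gives

$$
W_{\overline r}^{\overline r}(\widehat G_n,G_0)\lesssim\delta_n(1+A^{\overline r}\delta_n)\lesssim\delta_n ,
$$

since $A^{\overline r}\delta_n\to0$. This proves (b). $\square$

## 3. Proofs of the lemmas and propositions

### 3.1. Proofs for the Gaussian kernel

**Proof of Lemma 2.1.** For $z=(\theta,\Sigma)$, put $Q_z(t)=\theta^\top t+t^\top\Sigma t/2$. The Laplace transform $g\mapsto\int e^{t^\top x}g(x)\,dx$ sends

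$$
\partial^\alpha f(\cdot|z)\ \mapsto\ t^\alpha e^{Q_z(t)},\qquad
f(\cdot|z+\zeta)\ \mapsto\ e^{Q_z(t)}\sum_\alpha H_\alpha(\zeta)t^\alpha . \tag{4}
$$

(a) For $\rho(a,B)=1$, consider $\tau\mapsto f(x|\theta+\tau a,\Sigma+\tau^2B)$. Each derivative in $\tau$ is this density times a polynomial in $x$. The derivatives of order at most $N+1$ are therefore $O(f(x|z)^{3/4})$, uniformly in $x$, $(a,B)$ and small $|\tau|$. This bound permits differentiation under the Laplace transform. By (4), the Taylor coefficient of $\tau^\ell$ is $\sum_{|\alpha|=\ell}H_\alpha(a,B)\partial^\alpha f(x|z)$. Taylor's theorem in $\tau$ gives the claim.

(b) By (4), a nontrivial linear relation would give $\sum_iP_i(t)e^{Q_{z_i}(t)}\equiv0$, with distinct $z_i$ and nonzero polynomials $P_i$. Choose $u\in\mathbb R^d$ such that all $P_i(u)\ne0$ and the numbers $Q_{z_i}(u)$ are distinct. Along $t=\tau u$, any two exponents differ by a nonconstant polynomial in $\tau$. One term therefore dominates all the others as $\tau\to\infty$, a contradiction. $\square$

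A function on $\mathbb R$ has *at most $\ell$ sign changes* if it does not take strictly alternating signs at any $\ell+2$ increasing points. This property is preserved by pointwise limits. If such a function $g$ is real analytic, there is a nonzero polynomial $P$, with only real roots, such that

$$
\deg P\le\ell,\qquad Pg\ge0 . \tag{5}
$$

Indeed, take $P=\pm\prod(x-c)$ over the zeros $c$ of odd order, or $P=1$ if $g\equiv0$.

The next bound is due to Kalai, Moitra and Valiant [6]. We prove it by their deconvolution step and the classical Rolle argument for variation diminishing [7].

**Lemma 3.1.** *For $d=1$, a real linear combination $g=\sum_{j=0}^s\beta_jf(\cdot|\theta_j,v_j)$ has at most $2s$ sign changes.*

**Proof.** We use induction on $s$, the case $s=0$ being clear. By relabeling and passing to a limit, we may assume $v_0<v_j$ for all $j\ge1$. Then $g=f(\cdot|0,v_0)*\nu$, where

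$$
\nu=\beta_0\delta_{\theta_0}+\tilde g(y)\,dy,\qquad \tilde g=\sum_{j=1}^s\beta_jf(\cdot|\theta_j,v_j-v_0).
$$

By induction, (5) gives a polynomial $\tilde P$ of degree at most $2s-2$ for $\tilde g$. Put $P(y)=(y-\theta_0)^2\tilde P(y)$, so that $P\nu$ is a nonnegative measure. The function

$$
F(x)=\frac{g(v_0x)}{f(v_0x|0,v_0)}=\int e^{xy-y^2/(2v_0)}\,\nu(dy)
$$

then satisfies $P(d/dx)F\ge0$. By the mean value theorem, each factor $d/dx-c=e^{cx}(d/dx)e^{-cx}$ removes at most one sign change. Hence $F$, and so $g$, has at most $\deg P\le2s$ sign changes. $\square$

### 3.2. Proofs for over-fitted mixtures

**Proof of Proposition 2.1.** Steps 1 and 2 treat $d=1$. Write $\zeta_j=(a_j,B_j)$, $\rho_j=\rho(\zeta_j)$ and $M_\alpha=\sum_jp_jH_\alpha(\zeta_j)$.

*Step 1.* If the inequality fails, there is a sequence of configurations along which

$$
\max_{1\le\alpha\le2m}|M_\alpha|\Big/\max_jp_j\rho_j^{2m}\to0 .
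$$

Relabel so that $j=1$ attains the maximum in the denominator. Replace each $(p_j,a_j,B_j)$ by $(p_j/p_1,\ a_j/\rho_1,\ B_j/\rho_1^2)$. This divides $M_\alpha$ by $p_1\rho_1^\alpha\ge p_1\rho_1^{2m}$. In the new variables,

$$
p_1=\rho_1=1,\qquad p_j\rho_j^{2m}\le1\ \text{ for all }j,\qquad M_\alpha\to0\ \text{ for }1\le\alpha\le2m. \tag{6}
$$

Pass to a subsequence and relabel the indices $j\ge2$, so that $\zeta_1,\dots,\zeta_s$ converge and $\rho_j\to\infty$ for $j>s$. Put $M'_\alpha=\sum_{j\le s}p_jH_\alpha(\zeta_j)$. Then

$$
M'_\alpha\to0\ \text{ for }1\le\alpha\le2s,\qquad M'_\alpha=O(1)\ \text{ for }1\le\alpha\le2m. \tag{7}
$$

For $s=m$, this is contained in (6). For $s<m$, it follows because each discarded term satisfies $|p_jH_\alpha(\zeta_j)|\lesssim\rho_j^{\alpha-2m}$.

*Step 2.* Fix $z=(0,v)$ with $v$ so large that $v+B_j\ge1$ for $j\le s$ along the whole sequence. Consider

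$$
g=\sum_{j\le s}p_j\{f(\cdot|z+\zeta_j)-f(\cdot|z)\}
=\sum_{\alpha=1}^{2m}M'_\alpha\,\partial^\alpha f(\cdot|z)+\sum_{j\le s}p_jR_{2m}(\cdot\,;\zeta_j).
$$

By Lemma 3.1, $g$ has at most $2s$ sign changes.

If $\zeta_j\to0$, its remainder term tends to zero by Lemma 2.1(a), since $p_j\rho_j^{2m+1}\le\rho_j$. Let $J$ be the set of the other indices $j\le s$. Then $1\in J$, and the weights $p_j\le\rho_j^{-2m}$ are bounded for $j\in J$. By (7), along a further subsequence $g$ converges pointwise to

$$
g^*=\sum_{2s<\alpha\le2m}M^*_\alpha\,\partial^\alpha f(\cdot|z)+\sum_{j\in J}p_j^*R_{2m}(\cdot\,;\zeta_j^*),
$$

where stars denote limits.

When the remainders are written out, $f(\cdot|z+\zeta_1^*)$ has total coefficient at least $1$, because $\zeta_1^*\ne0$ and all $p_j^*\ge0$. So $g^*\not\equiv0$ by Lemma 2.1(b). Also, $g^*$ is analytic and has at most $2s$ sign changes. By (5), $\int Pg^*>0$ for some polynomial $P$ of degree at most $2s$.

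On the other hand, (4) shows that every term in the last display has Laplace transform $O(t^{2s+1})$ at $t=0$. The moments of $g^*$ of orders $0,\dots,2s$ therefore vanish, and $\int Pg^*=0$. This contradiction proves the case $d=1$.

*Step 3.* For general $d$, let $U=\{(e_i+e_l)/2:1\le i,l\le d\}$, where the $e_i$ are the coordinate vectors. For $u\in U$ and $\zeta=(a,B)$, put $\zeta^u=(u^\top a,u^\top Bu)$. These projections determine $a$ and $B$ linearly, so

$$
\max_{u\in U}\rho(\zeta^u)\le\rho(\zeta)\lesssim\max_{u\in U}\rho(\zeta^u).
$$

The generating function gives $H_\ell(\zeta^u)=\sum_{|\alpha|=\ell}H_\alpha(\zeta)u^\alpha$. Apply the univariate inequality to $\zeta_1^u,\dots,\zeta_m^u$ and sum over $u\in U$. $\square$

**Proof of Proposition 2.2.** We use the subsequence and Fatou argument of [5, 11], normalized by the coefficients of the expansion. Write $G_0=\sum_{i=1}^{k_0}p_i^0\delta_{z_i^0}$. Suppose the claim fails. Then there is a sequence of pairs $(G,A)$ whose $N$th member satisfies $W_{\overline r}^{\overline r}(G,G_0)>N(h+A^{\overline r}h^2)$. Since $W_{\overline r}^{\overline r}(G,G_0)\lesssim A^{\overline r}$, we have $h\to0$.

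*Step 1.* Write $G=\sum_{j=1}^kp_j\delta_{z_j}$ with $z_j=(\theta_j,\Sigma_j)$, repeating an atom with weight zero if necessary. Pass to a subsequence along which each $p_j$ converges, and each $z_j$ either converges or has $\|\theta_j\|\to\infty$. In the latter case $f(\cdot|z_j)\to0$ pointwise.

The pointwise limit of $p_G$ must be $p_{G_0}$, because $h\to0$. By Lemma 2.1(b), each of the disjoint sets $J_i=\{j:z_j\to z_i^0\}$, $1\le i\le k_0$, is nonempty. Hence $|J_i|\le m$. Let $J_0$ contain the remaining indices, and define

$$
M_{i\alpha}=\sum_{j\in J_i}p_jH_\alpha(z_j-z_i^0)-p_i^0\,1_{\{\alpha=0\}},\qquad
D=\sum_{i=1}^{k_0}\sum_{|\alpha|\le\overline r}|M_{i\alpha}| .
$$

Proposition 2.1 and the equality of total masses give

$$
\sum_{i=1}^{k_0}\sum_{j\in J_i}p_j\,\rho(z_j-z_i^0)^{\overline r}\lesssim D,\qquad
\sum_{j\in J_0}p_j=-\sum_{i=1}^{k_0}M_{i0}\le D. \tag{8}
$$

In particular $D>0$, since otherwise $G=G_0$.

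Put $T=\sum_{j\in J_0}p_j\|\theta_j\|^{\overline r}$. Move the atoms indexed by $J_i$ to $z_i^0$, and those indexed by $J_0$ to $z_1^0$. By (8), the transport cost of order $\overline r$ is $O(D+T)$. The resulting measure is carried by the atoms of $G_0$, and its weights differ from those of $G_0$ by $O(D)$. The triangle inequality yields

$$
W_{\overline r}^{\overline r}(G,G_0)\lesssim D+T. \tag{9}
$$

*Step 2.* By Lemma 2.1(a) and (8), uniformly in $x$,

$$
p_G-p_{G_0}=\sum_{i,\,|\alpha|\le\overline r}M_{i\alpha}\,\partial^\alpha f(\cdot|z_i^0)+\sum_{j\in J_0}p_jf(\cdot|z_j)+o(D)\sum_if(\cdot|z_i^0)^{3/4}. \tag{10}
$$

Divide by $D$, and pass to a subsequence along which the bounded coefficients $M_{i\alpha}/D$ and $p_j/D$, $j\in J_0$, converge. The limits of the $M_{i\alpha}/D$ are not all zero. Each term indexed by $J_0$ tends either to zero or to a multiple of a Gaussian density whose parameter is not an atom of $G_0$. By Lemma 2.1(b), $(p_G-p_{G_0})/D$ converges pointwise to a nonzero continuous function. Fatou's lemma and (2) show that, eventually,

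$$
D\lesssim\int|p_G-p_{G_0}|\lesssim h. \tag{11}
$$

*Step 3.* Integrate (10) against $\|x\|^{\overline r}$. By Jensen's inequality, the sum over $J_0$ contributes at least $T$, while the other terms on the right contribute $O(D)$. Moreover,

$$
\int\|x\|^{2\overline r}(p_G+p_{G_0})\lesssim1+\sum_{j\in J_0}p_j\|\theta_j\|^{2\overline r}\le1+A^{\overline r}T .
$$

Hence (2) and (11) give

$$
T\lesssim D+\int\|x\|^{\overline r}|p_G-p_{G_0}|\lesssim h+(A^{\overline r}h^2\,T)^{1/2}.
$$

It follows that $T\lesssim h+A^{\overline r}h^2$. With (9) and (11), we obtain $W_{\overline r}^{\overline r}(G,G_0)\lesssim h+A^{\overline r}h^2$ along a subsequence. This contradicts the choice of the sequence. $\square$

## References

[1] Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. S. (2020). Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119.

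[2] Chen, H. and Chen, J. (2003). Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statist. Sinica* **13** 351–365.

[3] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*. arXiv:1611.03473.

[4] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

[5] Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* **44** 2726–2755.

[6] Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *Proc. STOC* 553–562.

[7] Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford Univ. Press.

[8] Manole, T. and Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. arXiv:2202.08786.

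[9] Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. In *Proc. FOCS*. arXiv:1004.4223.

[10] Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

[11] Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* **41** 370–400.

[12] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

[13] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

[14] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

[15] Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam* 423–435. Springer, New York.

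[16] Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.

[17] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. Preprint, arXiv:2612.49006.

*Further attribution.* Several ingredients in the proof of Proposition 2.1 have earlier sources. Sorting atoms by scale along a subsequence is in the spirit of [4], and a reduction that gives up one component and two moments appears in [1]. The common variance shift in Step 2 is used in [16], and the reduction by projections in Step 3 follows [6, 9].
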